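# Multitask Sparsity with an Optimal Number of SVM Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential quadratic programming method is developed for multitask feature and kernel selection under maximum entropy discrimination (MED). For sparsity parameter $\alpha\ge1$ and relative accuracy $\varepsilon\le 1/2$, Jebara (2011) showed that $O(\alpha\log(1/\varepsilon))$ quadratic programs suffice on any data set. Generic acceleration lowers this to $O(\sqrt{\alpha\log(1+\alpha)}\,\log(1/\varepsilon))$. The method given here needs $O(\sqrt\alpha\log(1/\varepsilon))$ rounds, each of which trains one support vector machine (SVM) per task, independently and to finite accuracy. A matching lower bound is proved for deterministic methods that access the kernels through weighted SVM solves and a data-independent number of matrix-vector products. The bounds agree in the leading constant: the optimal number of rounds is $(\frac14+o(1))\sqrt\alpha\log(1/\varepsilon)$ as $\alpha\to\infty$ and $\varepsilon\to0$. The main tool is a reweighting rule that accelerates under curvature bounds which change from one iterate to the next.

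**Keywords:** multitask learning, kernel selection, maximum entropy, support vector machines, operator splitting, oracle complexity

## 1. Introduction

Related prediction problems often depend on the same few measurements. Several diagnoses, for instance, may be determined by one small panel of tests. Multitask MED finds such a shared subset by attaching a binary switch to each feature or kernel, with prior odds $\alpha$ against keeping it. Training is a convex program that can be solved by calling an SVM solver repeatedly.

The main theorem of Jebara (2011, Theorem 2) bounds the number of iterations needed to reach a fraction $1-\varepsilon$ of the optimal value by
$$\left\lceil \frac{\log(1/\varepsilon)}{\log\min(1+1/\alpha,\,2)}\right\rceil. \tag{1}$$
This count does not depend on the data or on the numbers of tasks and kernels. However, it grows linearly in $\alpha$, and sparse models require large $\alpha$. This article determines the best possible guarantee of this kind. At $\alpha=10^5$, a value used in the experiments of that paper, and $\varepsilon=10^{-3}$, the guarantee drops from about 690,000 rounds to 1,443.

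The article is organized as follows. Section 2 reviews previous work and Section 3 recalls the optimization problem. Section 4 gives the algorithm and its guarantee, and Section 5 describes the lower bound. Section 6 covers other MED problems and Section 7 concludes. The Appendix proves a new bound on the logistic-quadratic function, the convergence theorem and the lower bound.

## 2. Previous Work

Three lines of research are relevant: sparse MED, accelerated splitting methods and oracle lower bounds.

MED is due to Jaakkola et al. (1999). It was extended to feature selection by Jebara and Jaakkola (2000) and to multiple tasks by Jebara (2004). Jebara (2011) obtains Equation 1 by enclosing the objective, at each iterate, between two quadratics whose curvatures differ by a factor of at most $\max(1+\alpha,2)$. The idea of comparing bounds anchored at the current iterate is taken from that work. Its proof analyzes the joint maximizer of a quadratic whose rank-one terms couple the tasks. The subproblems analyzed here separate exactly.

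We know of no later improvement specific to this objective, but general theory supplies one. The accelerated composite method of Nesterov (2013) converges at a rate governed by the square root of a global condition number. So does Peaceman-Rachford splitting (Peaceman and Rachford, 1955; Lions and Mercier, 1979), whose sharp rate was found by Giselsson and Boyd (2017). For MED the global condition number is of order $\alpha\log\alpha$, so the best resulting bound is $O(\sqrt{\alpha\log\alpha}\,\log(1/\varepsilon))$ for large $\alpha$.

Our algorithm is a Peaceman-Rachford iteration with one varying penalty per kernel. Its analysis extends the contraction argument of Giselsson and Boyd (2017) and uses a sector inequality of the kind employed by Lessard et al. (2016). Varying penalties were studied by He et al. (2000) and by Lorenz and Tran-Dinh (2019), who also update them with a moving average. Both require summable changes. Atenas et al. (2025) obtain linear rates when the step sizes themselves converge linearly. No such condition is imposed here, and changing the penalties costs nothing in the rate.

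The lower bound uses the resisting oracle of Nemirovski and Yudin (1983) and the chain quadratic of Nesterov (2004). These were adapted to proximal oracles by Woodworth and Srebro (2016) and to second-order oracles by Arjevani and Shamir (2017). The additional step here is to build the chain from MED kernels so that no reweighting can cross more than one of its stages.

## 3. Multitask Kernel Selection

There are $M$ tasks, where task $m$ has examples $\mathbf x_{m,t}$ with labels $y_{m,t}\in\{\pm1\}$, and there are $D$ base kernels $k_d$. Let $\Gamma$ be the total number of examples. Let $H_d\succeq0$ be the block diagonal $\Gamma\times\Gamma$ matrix whose $m$'th block has entries $y_{m,t}y_{m,\tau}k_d(\mathbf x_{m,t},\mathbf x_{m,\tau})$. Assume $\alpha>0$, since $\alpha=0$ needs only one round, and define
$$\rho=\frac1{1+\alpha},\qquad \phi(q)=\log\frac{\alpha+e^q}{\alpha+1},\qquad g(\mathbf u)=\phi\left(\frac{\|\mathbf u\|^2}2\right),\qquad s(r)=\frac1{1+\alpha e^{-r^2/2}}.$$
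The function $\phi$ is convex with $\phi(0)=0$ and $\rho\le\phi'\le1$ on $[0,\infty)$. Also, $g$ is convex and $\nabla g(\mathbf u)=s(\|\mathbf u\|)\mathbf u$. The MED dual problem is
$$J^*=\max_{\boldsymbol\lambda\in\Lambda}J(\boldsymbol\lambda),\qquad J(\boldsymbol\lambda)=-h(\boldsymbol\lambda)-\sum_{d=1}^Dg(H_d^{1/2}\boldsymbol\lambda), \tag{2}$$
where $h(\boldsymbol\lambda)=-\mathbf 1^\top\boldsymbol\lambda$ and $\Lambda=\{\boldsymbol\lambda\in[0,C]^\Gamma:\sum_ty_{m,t}\lambda_{m,t}=0\ \forall m\}$. Note that $J(\mathbf 0)=0$. Feature selection is the case of one kernel per input coordinate.

The linear growth in Equation 1 is a property of the earlier algorithm and not only of its analysis. Take two examples with opposite labels, so that $\boldsymbol\lambda=(t,t)$, and let $C\ge2/\rho$ and $\boldsymbol\lambda^\top H_d\boldsymbol\lambda=t^2/D$. Then $dJ/dt\le2-\rho t$, while the quadratic maximized by that algorithm has curvature at least one. By induction its $i$'th iterate is at most $(2/\rho)(1-(1-\rho)^i)$ and has value at most $(2/\rho)(1-(1-\rho)^{2i})$. Meanwhile $J^*\to2/\rho$ as $D\to\infty$.

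Generic acceleration meets a different obstacle. The radial curvature of $g$ is $s+s(1-s)r^2$, which equals $\rho$ at the origin and $(1+\log\alpha)/2$ at $r^2=2\log\alpha$. The next section avoids this logarithm by letting the weight of each kernel follow its switch.

## 4. Sequential Quadratic Programming

Define
$$c=1+\min\left(0.7,\frac{12}{\log(1+\alpha)}\right),\qquad \kappa=1+c\alpha,\qquad \sigma(r)=\sqrt\kappa\,\frac{\rho+s(r)}2,\qquad \theta_0=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2.$$
Theorem 1 in the Appendix shows that the slope of $\nabla g$ between $\mathbf u$ and any other point is within a factor $\sqrt\kappa$ of $\sigma(\|\mathbf u\|)$. Thus $\sigma$, a multiple of the mean of the prior and posterior switch probabilities, is a natural kernel weight. It may change sharply between rounds, so Algorithm 1 uses its harmonic moving average.

**Algorithm 1** Reweighted Multitask SVM Learning

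| Step | Operation |
|---|---|
| 0 | Input the problem, a rate $\theta\in(\theta_0,1)$ and a number of rounds $N\ge1$. |
| 1 | Set $\bar{\boldsymbol\lambda}=\mathbf 0$. For all $d$ set $\mathbf z_d=\mathbf 0$, $\hat s_d=\rho$ and $w_d=\sigma(0)$. |
| 2 | Repeat steps 2a to 2d $N$ times. |
| 2a | Find $\boldsymbol\lambda\in\Lambda$ minimizing $Q(\boldsymbol\lambda)=h(\boldsymbol\lambda)+\sum_d\left(\frac12w_d\boldsymbol\lambda^\top H_d\boldsymbol\lambda-(w_d-\hat s_d)\mathbf z_d^\top H_d\boldsymbol\lambda\right)$. |
| 2b | For all $d$ set $\mathbf b_d=2w_d\boldsymbol\lambda-(w_d-\hat s_d)\mathbf z_d$ and solve $r_d(w_d+s(r_d))=(\mathbf b_d^\top H_d\mathbf b_d)^{1/2}$. Then set $\hat s_d=s(r_d)$ and $\mathbf z_d=\mathbf b_d/(w_d+\hat s_d)$. |
| 2c | For all $d$ replace $1/w_d$ by $\theta/w_d+(1-\theta)/\sigma(r_d)$. |
| 2d | Replace $\bar{\boldsymbol\lambda}$ by $\theta\bar{\boldsymbol\lambda}+(1-\theta)\boldsymbol\lambda$. |
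| 3 | Output $\bar{\boldsymbol\lambda}$. |

Since each $H_d$ is block diagonal, step 2a consists of $M$ independent SVM duals with kernel $\sum_dw_dk_d$ and modified linear terms. The remaining work is one product $H_d\boldsymbol\lambda$ and one monotone scalar equation per kernel, because $H_d\mathbf z_d$ can be updated along with $\mathbf z_d$. The scalar equations are assumed to be solved exactly. The SVMs need only reach a total duality gap $\zeta\ge0$, in the sense that
$$\nabla Q(\boldsymbol\lambda)^\top(\boldsymbol\lambda-\boldsymbol\lambda')\le\zeta\qquad\forall\boldsymbol\lambda'\in\Lambda. \tag{3}$$

Theorem 2 in the Appendix specifies $\theta$ and $\zeta$. It shows that, for every $\alpha>0$ and $\varepsilon\in(0,1)$, the output satisfies $J(\bar{\boldsymbol\lambda})\ge(1-\varepsilon)J^*$ after
$$N=2+\left\lceil\frac{\ell}{4\operatorname{arsinh}(1/\sqrt{c\alpha})}\right\rceil\le3+\frac{\sqrt{1+c\alpha}}4\,\ell,\qquad \ell=\log\frac1\varepsilon+\log\log\frac e\varepsilon+5 \tag{4}$$
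rounds. As with Equation 1, the count does not depend on $M$, $D$, $\Gamma$, $C$ or the data.

## 5. A Matching Lower Bound

For a lower bound it suffices to consider one task. A method knows $\alpha$, $C$, $D$ and the labels, and it may compute without limit. It learns about the kernels through two kinds of adaptive query.

- **SVM query:** The method supplies weights $w_1,\dots,w_D\ge0$ and any convex quadratic $\psi$. It receives the minimizer of $\frac12\sum_dw_d\boldsymbol\lambda^\top H_d\boldsymbol\lambda+\psi(\boldsymbol\lambda)$ over $\Lambda$, with ties broken by least norm.
- **Product query:** The method supplies a vector $\boldsymbol\xi$ and receives all of $H_1\boldsymbol\xi,\dots,H_D\boldsymbol\xi$.

This model contains Algorithm 1, the algorithm of Jebara (2011), accelerated proximal methods and Newton's method with subproblems over $\Lambda$. Some limit on product queries is necessary, since $\Gamma$ of them reveal the whole problem. We allow their number to be any function of $\alpha$ and $\varepsilon$.

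Theorem 4 in the Appendix shows that a deterministic method which guarantees relative accuracy $\varepsilon$ with $N\ge1$ SVM queries must have
$$N\ge\frac{\log(1/\varepsilon)}{4\operatorname{arsinh}(1/\sqrt\alpha)}\ge\frac{\sqrt\alpha}4\log\frac1\varepsilon. \tag{5}$$
By Equations 4 and 5, the optimal count is $\Theta(\sqrt\alpha\log(1/\varepsilon))$ throughout $\alpha\ge1$ and $\varepsilon\le1/2$. Since $c\to1$, it equals $(\frac14+o(1))\sqrt\alpha\log(1/\varepsilon)$ when $\alpha\to\infty$ and $\varepsilon\to0$ in any manner. For each fixed $\alpha>0$, concavity of $\operatorname{arsinh}$ shows that the ratio of the two bounds tends to at most $\sqrt c<1.31$ as $\varepsilon\to0$.

## 6. Pooling, Regression and Graphical Models

Theorem 2 is proved for any compact convex $\Lambda$ containing $\mathbf 0$ and any differentiable convex $h$ with $h(\mathbf 0)=0$. It therefore covers three further problems of Jebara (2011, Sections 8, 9 and 12), with each objective normalized to vanish at the origin. In regression, $h$ is linear in two sets of multipliers. In graphical model structure estimation, $d$ ranges over candidate edges. In both cases step 2a still separates over tasks. In adaptive pooling, $h$ includes the quadratic term of the communal classifier, and step 2a is a single pooled quadratic program.

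## 7. Discussion

The data-independent number of SVM rounds needed for sparse MED was determined up to a constant factor for $\alpha\ge1$, and with its leading constant in the sparse, high-accuracy limit. The results are worst-case guarantees and no experiments are reported. The exact rate at a fixed $\alpha$ remains open within a factor of 1.31, and randomized methods are not covered by the lower bound. The hard problems use a number of kernels polynomial in $\alpha$ and $1/\varepsilon$, so faster methods for small $D$ are not excluded.

## Appendix A. Bounding the Logistic-Quadratic Function

**Theorem 1** *For any vectors $\mathbf u,\mathbf u'$, let $\sigma=\sigma(\|\mathbf u\|)$, $\Delta\mathbf u=\mathbf u-\mathbf u'$ and $\Delta\mathbf v=\nabla g(\mathbf u)-\nabla g(\mathbf u')$. Then*
$$\sigma\|\Delta\mathbf u\|^2+\sigma^{-1}\|\Delta\mathbf v\|^2\le(\sqrt\kappa+1/\sqrt\kappa)\,\Delta\mathbf u^\top\Delta\mathbf v, \tag{6}$$
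$$g(\mathbf u')\le g(\mathbf u)+\nabla g(\mathbf u)^\top(\mathbf u'-\mathbf u)+\tfrac12\sqrt\kappa\,\sigma\|\mathbf u'-\mathbf u\|^2. \tag{7}$$

**Proof** The proof first bounds slopes in one dimension and then passes to vectors. Let $a(r)=(\rho+s(r))/2$. We claim that for $r\ge0$ and real $x\ne r$,
$$a(r)\le T(r,x):=\frac{xs(x)-rs(r)}{x-r}\le\kappa a(r). \tag{8}$$

Suppose $x<0$. Then $T$ is an average of $s(r)$ and $s(x)$ with weights proportional to $r$ and $|x|$, so $T\le1\le\kappa\rho\le\kappa a(r)$. If $|x|\ge r$, then $T\ge s(r)\ge a(r)$. Otherwise $s(r)$ has at least half the weight and $s(x)\ge\rho$, so again $T\ge a(r)$.

Suppose $x\ge0$. The lower bound follows from $T=s(r)+x(s(x)-s(r))/(x-r)\ge s(r)$. For the upper bound we may assume $x>r$, since $T$ is symmetric and $a$ is increasing. Put $p=r^2/2$, $q=x^2/2$ and
$$n(x)=\frac{e^{x^2/2}-1}{e^{x^2/2}+\alpha},\qquad Y=\frac{xn(x)-rn(r)}{x-r}.$$
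Then $s=\rho(1+\alpha n)$ and $T=\rho(1+\alpha Y)$, so the upper bound is equivalent to $Y\le c+\kappa n(r)/2$. Because $\kappa n(r)\ge(1+\alpha)n(r)=(1-n(r))(e^p-1)$, it suffices to prove
$$Y\le c+(1-n(r))\frac{e^p-1}2. \tag{9}$$

Let $t=q-p$ and $b=1-e^{-t}$. We have
$$n(x)-n(r)=(1-n(r))\frac{e^q-e^p}{e^q+\alpha}\le(1-n(r))b,\qquad \frac x{x-r}=\frac{x(x+r)}{2t}\le\frac{2p}t+\frac32,$$
where the last step uses $xr\le p+q$. The inequality $\tanh(t/2)\le t/2$ is equivalent to $b/t\le1-b/2$. Hence $xb/(x-r)\le2p+b(3/2-p)\le W$, where $W=\max(2p,p+3/2)$, and
$$Y=n(r)+x\,\frac{n(x)-n(r)}{x-r}\le n(r)+(1-n(r))W.$$
Maximizing each branch over $p$ gives $W-(e^p-1)/2\le\max(2\log4-3/2,\,1+\log2)<1.7$. This proves Equation 9 when $c=1.7$. For $p\ge2$ the same difference is at most $4-(e^2-1)/2<1$, which proves Equation 9 when $r\ge2$.

It remains to treat $c<1.7$ and $r<2$. Here $L=\sqrt{\log(1+\alpha)}>4$ and $c=1+12/L^2$. The slope $(n(x)-n(r))/(x-r)$ is at most $2/L$. Indeed, for $x\ge L$ it is at most $1/(L-2)$, while on $[0,L]$ we have $n'(x)\le xe^{x^2/2}/(1+\alpha)\le Le^{-L^2/2}\le2/L$. Therefore
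$$Y=n(x)+r\,\frac{n(x)-n(r)}{x-r}\le1+\frac{2r}L\le1+\frac8{L^2}+\frac{r^2}8.$$
Since $1-n(r)=(1+\alpha)/(e^p+\alpha)\ge1/2$ and $e^p-1\ge r^2/2$, Equation 9 follows. This proves Equation 8.

Now let $r=\|\mathbf u\|$, $r'=\|\mathbf u'\|$ and $a=a(r)$. With $r$ and $r'$ fixed, the quantity $(\Delta\mathbf v-a\Delta\mathbf u)^\top(\kappa a\Delta\mathbf u-\Delta\mathbf v)$ is affine in $\mathbf u^\top\mathbf u'\in[-rr',rr']$. It is nonnegative at both endpoints by Equation 8 with $x=\pm r'$ (trivially so if $x=r$). It is therefore nonnegative throughout. Expanding it and dividing by $\sigma=\sqrt\kappa a$ gives Equation 6.

The same inequality can be written $\|\Delta\mathbf v-\frac{\kappa+1}2a\Delta\mathbf u\|\le\frac{\kappa-1}2a\|\Delta\mathbf u\|$, which implies $\Delta\mathbf u^\top\Delta\mathbf v\le\kappa a\|\Delta\mathbf u\|^2$. Applying this to each point of the segment from $\mathbf u$ to $\mathbf u'$ and integrating gives Equation 7. ∎

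## Appendix B. Convergence of Sequential Quadratic Programming

**Theorem 2** *In Equation 2, let $\Lambda$ be compact and convex with $\mathbf 0\in\Lambda$, let $h$ be convex and differentiable with $h(\mathbf 0)=0$, and let $H_d\succeq0$. Run Algorithm 1 with $\theta=\theta_0+\delta(1-\theta_0)$ for some $\delta\in(0,1)$, with Equation 3 holding in every round. Then*
$$J^*-J(\bar{\boldsymbol\lambda})\le\frac{6\theta^{N-1}J^*+3\zeta}\delta. \tag{10}$$
*In particular, for $\varepsilon\in(0,1)$ take $\ell$ and $N$ from Equation 4, $\theta=\theta_0^{1-1/\ell}$ and $\zeta\le\theta\varepsilon J^*/(7\ell)$. Then $J(\bar{\boldsymbol\lambda})\ge(1-\varepsilon)J^*$.*

**Proof** The proof shows that a weighted distance to the optimum contracts even though the weights change. Lemma 3 then converts this into a bound on the objective.

We suppress the kernel index $d$ and use a subscript $i$ for values at the end of round $i$. Let $A=H_d^{1/2}$, let $\boldsymbol\lambda^*$ be a maximizer of $J$, and define
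$$\mathbf u_i=A\mathbf z_i,\quad \mathbf v_i=\hat s_i\mathbf u_i,\quad \sigma_i=\sigma(\|\mathbf u_i\|),\quad \mathbf u^*=A\boldsymbol\lambda^*,\quad \mathbf v^*=\nabla g(\mathbf u^*).$$
Step 2b ensures that $\|\mathbf u_i\|=r_i$, so $\mathbf v_i=\nabla g(\mathbf u_i)$. For $i\ge1$ let $\tilde{\mathbf u}_i=A\boldsymbol\lambda_i$ and $\tilde{\mathbf v}_i=\mathbf v_{i-1}+w_{i-1}(\tilde{\mathbf u}_i-\mathbf u_{i-1})$. This definition and step 2b give
$$w_{i-1}\tilde{\mathbf u}_i-\tilde{\mathbf v}_i=w_{i-1}\mathbf u_{i-1}-\mathbf v_{i-1},\qquad w_{i-1}\tilde{\mathbf u}_i+\tilde{\mathbf v}_i=w_{i-1}\mathbf u_i+\mathbf v_i. \tag{11}$$

Split the error as $J^*-J(\boldsymbol\lambda)=R(\boldsymbol\lambda)+\sum_dG(A\boldsymbol\lambda)$, where
$$R(\boldsymbol\lambda)=h(\boldsymbol\lambda)-h(\boldsymbol\lambda^*)+\sum_d\mathbf v^{*\top}A(\boldsymbol\lambda-\boldsymbol\lambda^*),\qquad G(\mathbf u)=g(\mathbf u)-g(\mathbf u^*)-\mathbf v^{*\top}(\mathbf u-\mathbf u^*).$$
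Both functions are convex, and $R\ge0$ on $\Lambda$ by the optimality condition at $\boldsymbol\lambda^*$. Write $\Delta\mathbf u_i=\mathbf u_i-\mathbf u^*$, $\Delta\mathbf v_i=\mathbf v_i-\mathbf v^*$ and $p_i=\Delta\mathbf u_i^\top\Delta\mathbf v_i\ge0$. Set
$$P_i=\sum_dp_i,\qquad E_i^-=\sum_d\frac{\|w_i\Delta\mathbf u_i-\Delta\mathbf v_i\|^2}{w_i},\qquad E_i^+=\sum_d\frac{\|w_{i-1}\Delta\mathbf u_i+\Delta\mathbf v_i\|^2}{w_{i-1}}.$$

*The SVM step.* In round $i$ we have $\nabla Q(\boldsymbol\lambda_i)=\nabla h(\boldsymbol\lambda_i)+\sum_dA\tilde{\mathbf v}_i$. Equation 3 with $\boldsymbol\lambda'=\boldsymbol\lambda^*$ and convexity of $h$ yield
$$\sum_d(\tilde{\mathbf u}_i-\mathbf u^*)^\top(\tilde{\mathbf v}_i-\mathbf v^*)\le\zeta-R(\boldsymbol\lambda_i).$$
By Equation 11 the left side equals $(E_i^+-E_{i-1}^-)/4$. Thus
$$E_i^++4R(\boldsymbol\lambda_i)\le E_{i-1}^-+4\zeta. \tag{12}$$

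*The reweighting step.* Step 2c gives $1/w_i-\theta/w_{i-1}=(1-\theta)/\sigma_i$. Since a harmonic mean is at most the arithmetic mean, it also gives $w_i-\theta w_{i-1}\le(1-\theta)\sigma_i$. Expanding the squares,
$$\theta E_i^+-E_i^-\ge2(1+\theta)P_i-(1-\theta)\sum_d\left(\sigma_i\|\Delta\mathbf u_i\|^2+\sigma_i^{-1}\|\Delta\mathbf v_i\|^2\right).$$
Apply Equation 6, noting that $\sqrt\kappa+1/\sqrt\kappa=2(1+\theta_0)/(1-\theta_0)$ and $1-\theta=(1-\delta)(1-\theta_0)$. The right side is at least $(2(1+\theta)-2(1-\delta)(1+\theta_0))P_i=4\delta P_i$. Thus
$$E_i^-+4\delta P_i\le\theta E_i^+. \tag{13}$$
Multiply Equation 12 by $\theta^{N-i}$ for $1\le i\le N$, multiply Equation 13 by $\theta^{N-1-i}$ for $1\le i<N$, and add:
$$Z:=E_N^++4\sum_{i=1}^N\theta^{N-i}R(\boldsymbol\lambda_i)+4\delta\sum_{i=1}^{N-1}\theta^{N-1-i}P_i\le\theta^{N-1}E_0^-+\frac{4\zeta}{1-\theta}. \tag{14}$$

*The initial values.* Convexity gives $\phi(q)\le q\phi'(q)$, so $g(\mathbf u^*)\le p_0/2$ and $G(\mathbf 0)=p_0-g(\mathbf u^*)\ge p_0/2$. Since $J(\mathbf 0)=0$, it follows that $R(\mathbf 0)+P_0/2\le J^*$. Moreover $w_0=\sigma_0$, so Equation 6 gives $E_0^-\le4\theta_0P_0/(1-\theta_0)$. Therefore
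$$R(\mathbf 0)+2P_0\le4J^*,\qquad(1-\theta)E_0^-\le8(1-\delta)J^*. \tag{15}$$

*The output.* The point $\bar{\boldsymbol\lambda}=\theta^N\mathbf 0+(1-\theta)\sum_i\theta^{N-i}\boldsymbol\lambda_i$ is a convex combination of feasible points. Apply Jensen's inequality to $R$ and Lemma 3 to $G$, then compare coefficients with $Z$:
$$J^*-J(\bar{\boldsymbol\lambda})\le\theta^{N-1}(R(\mathbf 0)+2P_0)+\frac{3(1-\theta)}{4\delta}Z\le\left(4+\frac{6(1-\delta)}\delta\right)\theta^{N-1}J^*+\frac{3\zeta}\delta.$$
The second inequality uses Equations 14 and 15. This implies Equation 10.

Finally, write $\theta_0=e^{-\gamma}$, where $\gamma=4\operatorname{artanh}(1/\sqrt\kappa)=4\operatorname{arsinh}(1/\sqrt{c\alpha})\ge4/\sqrt\kappa$. For the stated $\theta$, concavity gives $\delta/\theta=(1-e^{-\gamma/\ell})/(1-e^{-\gamma})\ge1/\ell$. Since $N-2\ge\ell/\gamma$, we have $\theta^{N-2}\le e^{1-\ell}=\varepsilon e^{-4}/\log(e/\varepsilon)$. Also $\ell\le5\log(e/\varepsilon)$. The right side of Equation 10 is therefore at most $(30e^{-4}+3/7)\varepsilon J^*\le\varepsilon J^*$. ∎

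**Lemma 3** *In the notation of the preceding proof,*
$$\sum_dG(A\bar{\boldsymbol\lambda})\le\frac34(1-\theta)E_N^++2\theta^{N-1}P_0+2(1-\theta)\sum_{i=1}^{N-1}\theta^{N-1-i}P_i.$$

**Proof** Fix $d$ and define
$$\omega_0=\frac{1+\theta}2\theta^{N-1},\qquad \omega_i=\frac{1-\theta^2}2\theta^{N-1-i}\quad(0<i<N),\qquad \omega_N=\frac{1-\theta}2,\qquad \beta_i=\frac{1-\theta}{(1+\theta)\sigma_i}.$$
The $\omega_i$ sum to one, and unrolling step 2c gives $\sum_{i<N}\omega_i\beta_i=\omega_N/w_{N-1}$. By Equation 11,
$$A\bar{\boldsymbol\lambda}=\frac{1-\theta}2\sum_{i=1}^N\theta^{N-i}\left(\mathbf u_{i-1}+\mathbf u_i+\frac{\mathbf v_i-\mathbf v_{i-1}}{w_{i-1}}\right).$$
Collect terms using step 2c and $\mathbf u_0=\mathbf v_0=\mathbf 0$:
$$\begin{aligned}A\bar{\boldsymbol\lambda}&=\omega_N\left(\mathbf u_N+\frac{\mathbf v_N}{w_{N-1}}\right)+\sum_{i<N}\omega_i(\mathbf u_i-\beta_i\mathbf v_i)\\&=\omega_N\mathbf u_N+\sum_{i<N}\omega_i\big(\mathbf u_i+\beta_i(\mathbf v_N-\mathbf v_i)\big).\end{aligned}$$

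Since $\theta>\theta_0$, we have $\beta_i\sigma_i\le2/(\sqrt\kappa+1/\sqrt\kappa)$. Hence $\sqrt\kappa\sigma_i\beta_i\le2$, and Equation 6 gives $\beta_i\|\Delta\mathbf v_i\|^2\le2p_i$. Convexity gives $G(\mathbf u_i)\le p_i$. With $\mathbf e=\mathbf v_N-\mathbf v_i$, Equation 7 now yields
$$\begin{aligned}G(\mathbf u_i+\beta_i\mathbf e)&\le p_i+\beta_i\Delta\mathbf v_i^\top\mathbf e+\beta_i\|\mathbf e\|^2\\&=p_i+\beta_i\Delta\mathbf v_N^\top(\Delta\mathbf v_N-\Delta\mathbf v_i)\le2p_i+\tfrac32\beta_i\|\Delta\mathbf v_N\|^2.\end{aligned}$$
By Jensen's inequality,
$$G(A\bar{\boldsymbol\lambda})\le\omega_N\left(p_N+\frac{3\|\Delta\mathbf v_N\|^2}{2w_{N-1}}\right)+2\sum_{i<N}\omega_ip_i.$$
Summed over $d$, the term in parentheses is at most $\frac32E_N^+$. The lemma follows since $1+\theta\le2$. ∎

## Appendix C. Optimality of the Number of SVM Solves

**Theorem 4** *Let $\alpha,C>0$ and $\eta\in(0,1)$, and let $N\ge1$ and $N'\ge0$ be integers. Put $\nu=2\operatorname{arsinh}(1/\sqrt\alpha)$ and $V=2N\log(1+\alpha)/\eta$. Consider one task with $D\ge V/(\rho\eta)$ kernels and $\Gamma\ge\max(2(N+N'+2),4V/C)$ examples, half with each label. For every deterministic method that makes at most $N$ SVM queries and $N'$ product queries, there are kernels for which $J^*>0$ and the output $\hat{\boldsymbol\lambda}\in\Lambda$ satisfies*
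$$J^*-J(\hat{\boldsymbol\lambda})\ge\left(\frac1{\cosh^2(N\nu)}-3\eta\right)J^*.$$
*Consequently, Equation 5 holds.*

**Proof** The proof builds the kernels while answering the queries, adding one link of a chain per query. Any matrices $H_d\succeq0$ are admissible, since $\operatorname{diag}(\mathbf y)H_d\operatorname{diag}(\mathbf y)$ is then a Gram matrix.

Pad the method so that it uses both budgets in full, and append a product query at its output. This makes $K=N+N'+1$ queries. Let $\mathcal S$ be the set of indices of the SVM queries. Take $\chi$ and $\Omega$ from Lemma 5, which do not depend on $\mathcal S$, and set $S=2\chi V$.

*The construction.* Let $\boldsymbol\xi_j$ be the input of query $j$ if it is a product query, and its answer if it is an SVM query. Set $\mathbf f_0=\mathbf 1$. As soon as $\boldsymbol\xi_j$ is known, choose $\mathbf f_j$ of norm $K\Gamma$ orthogonal to $\mathbf y,\mathbf f_0,\dots,\mathbf f_{j-1},\boldsymbol\xi_1,\dots,\boldsymbol\xi_j$. This is possible because $\Gamma>2K+1$. Write $[\mathbf f]=\mathbf f\mathbf f^\top$. The final matrices are $H_d=\sum_{j=1}^KH_d^{(j)}$, with links defined as follows.

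For a product query, set
$$H_d^{(j)}=\frac\Omega{SD}[\mathbf f_{j-1}-\mathbf f_j]$$
and answer with the vectors $\sum_{i\le j}H_d^{(i)}\boldsymbol\xi_j$. All later links annihilate $\boldsymbol\xi_j$, so this answer is correct for the final matrices.

For an SVM query, let $\bar w$ be the mean of the supplied weights. By mixing a smallest and a largest weight, choose a probability vector $\pi_j$ with at most two nonzero entries and $\sum_d\pi_{j,d}w_d=\bar w$. The link will be
$$H_d^{(j)}=\frac{\pi_{j,d}}S[\mathbf f_{j-1}-\mathbf f_j]+\frac1{SD}[\mathbf f_{j-1}+\mathbf f_j].$$
Its cross terms cancel under the supplied weights: $\sum_dw_dH_d^{(j)}=(2\bar w/S)([\mathbf f_{j-1}]+[\mathbf f_j])$. Answer the query using the already determined matrix
$$\sum_dw_d\sum_{i<j}H_d^{(i)}+\frac{2\bar w}S[\mathbf f_{j-1}]$$
in place of $\sum_dw_dH_d$, and only then choose $\mathbf f_j$. The true matrix exceeds this one by a positive semidefinite matrix that annihilates $\boldsymbol\xi_j$. The true set of minimizers is therefore a subset of the one used, and it still contains $\boldsymbol\xi_j$. So $\boldsymbol\xi_j$ is the correct least-norm answer.

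*The objective.* For a vector $\boldsymbol\lambda$, put $x_j=\mathbf f_j^\top\boldsymbol\lambda$, so that $x_0=\mathbf 1^\top\boldsymbol\lambda$. Then $\frac12\boldsymbol\lambda^\top H_d\boldsymbol\lambda=q_d+\bar q$, where
$$q_d=\frac1{2S}\sum_{j\in\mathcal S}\pi_{j,d}(x_{j-1}-x_j)^2,\qquad \bar q=\frac1{2SD}\left(\sum_{j\in\mathcal S}(x_{j-1}+x_j)^2+\Omega\sum_{j\notin\mathcal S}(x_{j-1}-x_j)^2\right).$$
At most $2N$ of the $q_d$ are nonzero, and $\sum_d(q_d+\rho\bar q)=\Psi(\mathbf x)/(2S)$ with $\Psi$ as in Lemma 5.

*The value of the output.* Since $\phi$ is convex and vanishes at zero, $\phi(q_d+\bar q)\ge\phi(q_d)+\phi(\bar q)$. Also $\phi(\bar q)\ge\rho\bar q$ and $\phi(q_d)\ge q_d-\log(1+\alpha)$, the latter being needed only when $q_d\ne0$. The output $\hat{\boldsymbol\lambda}=\boldsymbol\xi_K$ has $x_K=0$. Apply Lemma 5(ii) and maximize over $x_0$ to get
$$J(\hat{\boldsymbol\lambda})\le x_0-\frac{\Psi(\mathbf x)}{2S}+2N\log(1+\alpha)\le(\tanh^2(N\nu)+2\eta)V.$$

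*The optimal value.* Take $\mathbf x=2V\mathbf x^\circ$ with $\mathbf x^\circ$ from Lemma 5(i), and let $\boldsymbol\lambda=\sum_{j=0}^Kx_j\mathbf f_j/\|\mathbf f_j\|^2$. This vector is orthogonal to $\mathbf y$. Each of its entries is within $K\cdot2V/(K\Gamma)$ of $2V/\Gamma$, so it lies in $[0,C]$. Thus $\boldsymbol\lambda\in\Lambda$. Here $\Psi(\mathbf x)/(2S)=V$, so $\bar q\le V/(\rho D)\le\eta$ and
$$\phi(q_d+\bar q)\le q_d+\phi(\bar q)\le q_d+\rho(e^{\bar q}-1)\le(1+\eta)(q_d+\rho\bar q).$$
Hence $J^*\ge2V-(1+\eta)V=(1-\eta)V$.

Together these bounds give $1-J(\hat{\boldsymbol\lambda})/J^*\ge(\cosh^{-2}(N\nu)-3\eta)/(1-\eta)$. This proves the stated inequality when the numerator is positive, and otherwise the inequality is trivial. If the method guarantees accuracy $\varepsilon$ on all problems, letting $\eta\to0$ gives $\varepsilon\ge\cosh^{-2}(N\nu)\ge e^{-2N\nu}$, which is Equation 5. ∎

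**Lemma 5** *Let $\chi=2\sqrt\rho\tanh(N\nu)$. There is an $\Omega>0$ such that, for every $\mathcal S\subseteq\{1,\dots,K\}$ of size $N$, the quadratic form*
$$\Psi(\mathbf x)=\sum_{j\in\mathcal S}\left((x_{j-1}-x_j)^2+\rho(x_{j-1}+x_j)^2\right)+\rho\Omega\sum_{j\notin\mathcal S}(x_{j-1}-x_j)^2$$
*has the following properties.*

*(i) Some $\mathbf x^\circ\in[0,1]^{K+1}$ satisfies $x_0^\circ=1$ and $\Psi(\mathbf x^\circ)=\chi$.*

*(ii) If $x_K=0$, then $\Psi(\mathbf x)\ge\chi x_0^2/(\tanh^2(N\nu)+\eta)$.*

**Proof** First restrict to vectors with $x_{j-1}=x_j$ for all $j\notin\mathcal S$. Such a vector is described by its successive values $a_0=x_0,a_1,\dots,a_N=x_K$, and
$$\Psi=\sum_{t=1}^N\left((a_{t-1}-a_t)^2+\rho(a_{t-1}+a_t)^2\right).$$
Note that $\tanh(\nu/2)=\sqrt\rho$. For both $a_t=\cosh((N-t)\nu)$ and $a_t=\sinh((N-t)\nu)$, the $t$'th term equals $4\sinh^2(\nu/2)\cosh((2N-2t+1)\nu)$, so the sum is $\sqrt\rho\sinh(2N\nu)$. Dividing the first sequence by $\cosh(N\nu)$ proves (i).

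The second sequence vanishes at $t=N$ and satisfies the stationarity equations $a_{t-1}+a_{t+1}=2a_t(1+\rho)/(1-\rho)=2a_t\cosh\nu$ for $0<t<N$. By convexity, the restricted minimum with $x_0=1$ and $x_K=0$ is therefore $2\sqrt\rho\coth(N\nu)=\chi/\tanh^2(N\nu)$.

Now drop the restriction, keep $x_0=1$ and $x_K=0$, and let $\Omega\to\infty$. The minimum values never exceed the restricted minimum. The minimizers thus stay bounded, and each of their limit points satisfies the restriction. So the minimum values converge to the restricted minimum. There are finitely many sets $\mathcal S$, so one $\Omega$ gives (ii) at $x_0=1$ for all of them. Homogeneity completes the proof. ∎
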